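# Thresholding outperforms OMP in dictionary learning with an overestimated sparsity level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study dictionary learning when the sparse approximation step may use more atoms than the signals contain. OMP spends the spare atoms on fitting the dictionary mismatch and thereby hides it from the dictionary update. Thresholding does not. For incoherent redundant tight frames in $\mathbb R^d$, and under an explicit condition on the coefficients, we prove that MOD with Thresholding converges locally and linearly to the generating dictionary, even with order $\sqrt d$ spare atoms. With OMP, or with best $S$-term approximation, one spare atom causes convergence to a wrong dictionary from arbitrarily close initialisations. We determine the remaining error asymptotically.**

***Index Terms*—dictionary learning; Orthogonal Matching Pursuit; Thresholding; dictionary mismatch; sparsity level; MOD**

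## I. Introduction

Given signals $y\in\mathbb R^d$ that are sparse in an unknown dictionary $\Phi$, dictionary learning tries to recover $\Phi$ by solving

$$\min_{\Psi}\ \mathbb E\min_{\|\hat x\|_0\le S}\|y-\Psi\hat x\|_2^2 \tag{1}$$

over all dictionaries with $K$ unit norm atoms. Algorithms such as MOD [1] and ODL [2] alternate between sparse approximation and a dictionary update. The approximation is often computed by Orthogonal Matching Pursuit (OMP) [3], which $S$ times adds the atom most correlated with the current least squares residual. The cheaper Thresholding takes the $S$ atoms most correlated with $y$.

Pali, Ruetz and Schnass [4] compared the two when only a perturbed version $\Psi$ of $\Phi$ is available. They gave conditions under which both find the atoms whose coefficients stand out from the mismatch. In their noiseless learning experiments, OMP gains the upper hand once $\Psi$ is very close to $\Phi$.

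In practice the true sparsity $s$ is unknown, and $S$ may well exceed it. Both algorithms then find the generating support and have atoms to spare. *What does each of them do with the spare atoms, and does it matter for learning?*

To our knowledge, existing convergence proofs exclude this situation. They either supply the algorithm with the true sparsity level [5], [6], or discard coefficients below a threshold tuned to remove the false atoms [7]–[9]. The closest result is [6], which proves convergence of MOD and ODL with Thresholding for $S=s$. A scheme for adapting $S$ is tested in [10], and mixing of features under a wrong sparsity level has been observed for sparse autoencoders [11].

There is a good reason for excluding it. For $S>s$, replacing $\phi_1$ by a normalised version of $\phi_1+\varepsilon\phi_2$ leaves the objective (1) at zero. So (1) does not identify $\Phi$, even locally.

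**Contribution:** We show that learning with Thresholding identifies $\Phi$ nevertheless, at a rate independent of $d$ and $S$, and within a radius of optimal order. Learning with OMP instead converges to a wrong global minimiser of (1) from a typical small perturbation of a single atom. If all atoms are perturbed randomly, as in [4], it stalls for polynomially many iterations. Thus one spare atom reverses the ranking of the two algorithms near $\Phi$.

## II. Notation and setting

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|_{2,2}$ for the operator norm. The projection onto the span of the atoms $\Psi_J$ is $P(\Psi_J)$, and $Q(\Psi_J)=\mathbb I-P(\Psi_J)$. For the generating dictionary we abbreviate these to $P_J$ and $Q_J$. The mismatch is $Z=\Phi-\Psi$, with columns $z_k$.

Fix $\kappa\ge1$ and $\Lambda\ge2$. Throughout, $\Phi$ has unit norm atoms and coherence $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, and it satisfies

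$$\Phi\Phi^\top=\tfrac Kd\,\mathbb I,\qquad 2d\le K\le\Lambda d,\qquad \mu\le\kappa\mu_0,\quad\text{where }\mu_0^2=\tfrac{K-d}{d(K-1)}.$$

Here $\mu_0$ is the Welch bound, so $\mu\asymp K^{-1/2}$.

**Definition 1** (Signal model). *Fix $s\ge2$ and $c_1\ge\dots\ge c_s>0$ with $\|c\|=1$. The signals are*

$$y=\Phi x=\sum_{\ell=1}^s\sigma_\ell c_\ell\,\phi_{i_\ell},$$

*where $(i_1,\dots,i_s)$ is a uniformly random tuple of distinct indices and the $\sigma_\ell$ are independent uniform signs. The support is $I=\{i_1,\dots,i_s\}$.*

This is the noiseless model of [4], with the coefficients assigned in random order. The symbols $\mathbb E$ and $\mathbb P$ always refer to the signal. Equivalently, they denote averages over the finite training set of all such signals.

**Definition 2** (Learning iteration). *Given $\Psi$, select for each signal a set $T=T(x)$ of $S$ atoms, breaking ties arbitrarily. Let $\hat x$ be $\Psi_T^\dagger y$ padded with zeros, and let $r=y-\Psi\hat x$. The next dictionary $\Psi^+$ is obtained by normalising the columns of*

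$$\Psi+\mathbb E[r\hat x^\top]A^{-1},$$

*where $A=\mathbb E[\hat x\hat x^\top]$ for MOD, and $A$ is the diagonal part of this matrix for ODL in the form of [6].*

All results hold for both updates. We denote the iterates by $\Psi_t$ and set $Z_t=\Phi-\Psi_t$.

The dimension $d$ is always sufficiently large. Unless stated otherwise, implied constants depend only on $c,\kappa,\Lambda$ and, where $S$ is declared fixed, on $S$. The notation $o(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to $d\to\infty$. The latter concerns the random initialisation.

We use three standard facts. First, if $|J|\mu$ and $\|Z\|$ are below a small absolute constant, then $\Psi_J$ has singular values in $[\frac12,2]$, and $\|P(\Psi_J)-P_J\|_{2,2}=O(\|Z\|)$ with an absolute constant. Second, for fixed $S$ and $|J|\le S$,

$$\Phi_J^\dagger f=\Phi_J^\top f+O(\mu\|\Phi^\top f\|_\infty). \tag{2}$$

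Third, $K\,\mathbb E[xx^\top]=\mathbb I$, so for every random vector $f$ Bessel's inequality gives

$$\|K\,\mathbb E[fx^\top]\|^2\le K\,\mathbb E\|f\|^2. \tag{3}$$

We call a selection $x\mapsto T(x)$ a *pattern* if $T(x)\supseteq I$ for all signals. A pattern defines an operator on $d\times K$ matrices by

$$L_TY=K\,\mathbb E[Q_TYxx^\top].$$

This operator is self-adjoint and satisfies $\langle Y,L_TY\rangle=K\,\mathbb E\|Q_TYx\|^2$. Hence $0\le L_T\le\mathrm{Id}$. We write $L_t$ for the operator of the pattern selected with $\Psi_t$.

## III. Main results

Define the imbalance of the coefficients as $\beta=\min_{\sigma}|\sum_{\ell<s}\sigma_\ell c_\ell|$, where the minimum is over all choices of signs. As in [4], a *random $\varepsilon$-perturbation* of $\phi_k$ is

$$\psi_k=(1-\varepsilon^2/2)\,\phi_k-(\varepsilon^2-\varepsilon^4/4)^{1/2}\,v_k,$$

where $v_k$ is uniform on the unit sphere orthogonal to $\phi_k$. It satisfies $\|z_k\|=\varepsilon$ and $z_k=\varepsilon v_k+O(\varepsilon^2)$.

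**Theorem 1.** *Let the signals follow Definition 1.*

**Thresholding:** *Assume that*

$$\beta+\kappa c_s<1. \tag{4}$$

*There are $\lambda,\eta>0$, depending only on $c,\kappa,\Lambda$, such that for all $s\le S\le\eta\sqrt d$ and every initialisation with $\|Z_0\|\le\eta/\sqrt d$,*

$$\|Z_t\|\le(1-\lambda)^t\|Z_0\|\qquad\text{for all }t.$$

**OMP:** *Fix $S>s$. There is $\varepsilon_0=\varepsilon_0(\Phi,c,S)>0$ such that w.h.p. the following holds for all $0<\varepsilon\le\varepsilon_0$. Let the first atom of $\Psi_0$ be a random $\varepsilon$-perturbation of $\phi_1$, and let the others be arbitrary with $\sum_{k>1}\|z_k\|^2\le(\varepsilon/K)^2$. Then $\Psi_t$ converges to a global minimiser $\Psi_\infty$ of (1), and*

$$\|\Phi-\Psi_\infty\|=(1+o(1))\,\varepsilon\sqrt{\frac{2(S-s)\log K}{d}}. \tag{5}$$

*The same holds with best $S$-term approximation in place of OMP.*

We start by describing one iteration and the selected atoms.

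**Lemma 1.** *Let $T$ be a pattern, let $S\mu$ and $\|Z\|$ be sufficiently small, and set $R=(K\,\mathbb E\|r\|^2)^{1/2}$. Then $R\le\|Z\|$ and, with absolute constants,*

$$Z^+=Z-K\,\mathbb E[rx^\top]+O(R\|Z\|)=Z-L_TZ+O(\|Z\|^2).$$

*In particular, $\|Z^+-Z\|\le2R$.*

*Proof.* Since $y=\Psi x+Zx$ and $I\subseteq T$, we have $r=Q(\Psi_T)Zx$ and $\hat x=x+u$, where $u$ is $\Psi_T^\dagger Zx$ padded with zeros. Thus $R\le\|Z\|$ and $K\,\mathbb E\|u\|^2\le4\|Z\|^2$.

Set $H=K\,\mathbb E[rx^\top]$. By (3) and Cauchy–Schwarz,

$$\|H\|\le R,\qquad KA=\mathbb I+O(\|Z\|),\qquad K\,\mathbb E[r\hat x^\top]=H+O(R\|Z\|).$$

So before normalisation the update is $\Psi+H+O(R\|Z\|)$. The $k$-th column of $H$ is orthogonal to $\psi_k$, because $x_k\neq0$ implies $k\in T$. Normalisation therefore changes the matrix by $O(R^2+R\|Z\|)$. This proves the first expansion. Replacing $Q(\Psi_T)$ by $Q_T$ and using (3) gives the second. □

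**Lemma 2.** *For $\|Z\|$ below a constant, Thresholding selects a pattern for every $S\ge s$. For fixed $S$, so do OMP and best $S$-term approximation. For these two, with $h=\Phi^\top Zx$, all $j\in T\setminus I$ and $i\notin T$ satisfy*

$$h_j^2\ge h_i^2-O\big(\mu\|h\|_\infty^2+\|Z\|^2\|h\|_\infty\big).$$

*Proof.* We have $\langle\psi_i,y\rangle=x_i+O(\mu+\|Z\|)$, which settles Thresholding. For fixed $S$, $|J|\le S$ and $i\notin J$, (2) gives

$$\langle\psi_i,Q(\Psi_J)f\rangle=\langle\phi_i,f\rangle+O(\mu\|\Phi^\top f\|_\infty+\|Z\|\|f\|). \tag{6}$$

For $f=y$ the right side is $x_i+O(\mu+\|Z\|)$, so OMP picks $I$ in its first $s$ steps. Likewise, a set that misses part of $I$ leaves a residual of norm at least $c_s/2$, while a superset of $I$ leaves at most $\|Z\|$. So the best set contains $I$.

Put $\Delta=\mu\|h\|_\infty+\|Z\|^2$. When OMP picks $j\notin I$, its residual is $Q(\Psi_J)Zx$ and $i$ is still available. Thus (6) gives $|h_j|\ge|h_i|-O(\Delta)$, which implies the claim.

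The best set maximises $\|P(\Psi_T)Zx\|=\|h_T\|+O(\Delta)$ among supersets of $I$. Comparing it with the set in which $i$ replaces $j$ gives the claim. □

*Proof of Theorem 1, Thresholding.* The idea is that no atom is a permanent companion of another. Let $5\delta=1-\beta-\kappa c_s$, and suppose $\|Z\|\le\eta/\sqrt d$ with $\eta$ small.

*Atoms with small inner products are not selected.* By tightness, every signal satisfies

$$\sum_{i\notin I}\langle\phi_i,y\rangle^2=\tfrac Kd-1+O(\mu)=(1+o(1))K\mu_0^2.$$

Each term is at most $s\mu^2$, so any $S$ terms sum to $o(1)$, whereas $K\mu_0^2\ge1$. Hence at least $S$ indices have $|\langle\phi_i,y\rangle|\ge(1-\delta)\mu_0$. Passing from $\phi_i$ to $\psi_i$ changes an inner product by less than $\delta\mu_0$. Therefore

$$|\langle\phi_j,y\rangle|\le(1-3\delta)\mu_0\quad\Longrightarrow\quad j\notin T. \tag{7}$$

*Each atom is left out with constant probability.* Let $x'$ be $x$ with the sign $\sigma_s$ flipped, and let $U=T(x)\cup T(x')$. We claim that there is a constant $q>0$ such that

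$$p_{jk}:=\mathbb P(j\in U\mid i_s=k)\le1-q\qquad\text{for all }j\ne k. \tag{8}$$

By tightness, the mean of $\langle\phi_j,\phi_i\rangle^2$ over $i\ne j$ is $\mu_0^2$. So a fraction of at least $1-(1+\delta)^{-2}$ of the values $|\langle\phi_j,\phi_i\rangle|$ lies in $[0,(1+\delta)\mu_0]$. By pigeonholing, a constant fraction lies in one subinterval of length at most $\delta\mu_0/s$.

Given $i_s=k$, with probability at least some constant $q>0$ the indices $i_1,\dots,i_{s-1}$ all belong to this class and their signs align with those attaining $\beta$. In that case, for both values of $\sigma_s$,

$$|\langle\phi_j,y\rangle|\le(1+\delta)\mu_0\beta+\delta\mu_0+\kappa\mu_0c_s\le(1-3\delta)\mu_0.$$

Together with (7) this proves (8).

*Contraction.* The vectors $x$ and $x'$ have the same distribution, and $Z(x-x')=\pm2c_sz_{i_s}$. Thus

$$\langle Z,L_TZ\rangle\ge\tfrac K2\,\mathbb E\big[\|Q_UZx\|^2+\|Q_UZx'\|^2\big]\ge c_s^2\sum_k\mathbb E\big[\|Q_Uz_k\|^2\,\big|\,i_s=k\big].$$

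Consider the Gram matrix of the vectors $\sqrt{p_{jk}}\,\phi_j$, $j\ne k$. Its diagonal entries are at most $1-q$. Its off-diagonal part has Frobenius norm at most $\mu\sum_jp_{jk}\le2S\mu$. Since also $\langle\phi_k,z_k\rangle=\|z_k\|^2/2$, we obtain for small $\eta$

$$\mathbb E\big[\|P_Uz_k\|^2\,\big|\,i_s=k\big]\le\frac{\langle\phi_k,z_k\rangle^2+\sum_{j\ne k}p_{jk}\langle\phi_j,z_k\rangle^2}{1-2S\mu}\le\Big(1-\frac q2\Big)\|z_k\|^2.$$

Consequently,

$$\|Z-L_TZ\|^2\le\|Z\|^2-\langle Z,L_TZ\rangle\le(1-qc_s^2/2)\|Z\|^2.$$

Lemma 1 now gives $\|Z^+\|\le(1-\lambda)\|Z\|$ with $\lambda=qc_s^2/8$, and we can iterate. □

For OMP there is no contraction, so we must show that the errors in Lemma 1 do not accumulate over infinitely many iterations. We use the fact that trajectories of finitely many paracontractions have finite length; see [12] and, for relaxed projections, [13]. We include a proof of the version we need.

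**Lemma 3.** *Let $\mathcal L$ be a finite set of self-adjoint operators $0\le L\le\mathrm{Id}$ on a finite-dimensional Euclidean space. There is $C=C(\mathcal L)$ such that every sequence $Y_{t+1}=Y_t-L_tY_t+F_t$ with $L_t\in\mathcal L$ satisfies*

$$\sum_{t\le n}\|L_tY_t\|\le C\Big(\|Y_0\|+\sum_{t<n}\|F_t\|\Big).$$

*Proof.* Here constants depend on $\mathcal L$. By superposition we may assume $F_t=0$. We use induction on $|\mathcal L|$ and restrict to the orthogonal complement of the common kernel of $\mathcal L$.

For $\mathcal M\subseteq\mathcal L$, let $|Y|_{\mathcal M}$ be the distance from $Y$ to the common kernel of $\mathcal M$. This seminorm is equivalent to $\sum_{L\in\mathcal M}\|LY\|$. Steps from $\mathcal M$ preserve the projection onto that kernel and do not increase the distance to it. So any number of them moves $Y$ by at most $2|Y|_{\mathcal M}$.

Cut the time axis into consecutive minimal blocks in which all operators occur. By the induction hypothesis, the step lengths in a block starting at $Y$ sum to $O(\|Y\|)$. The same holds for a final incomplete block.

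Let $\tau$ be the longest step in a complete block. If $\mathcal M$ is the set of operators used in the block before $L$ first occurs, then $\|LY\|\le\tau+2|Y|_{\mathcal M}$. Going through the operators in order of first occurrence gives $\|LY\|=O(\tau)$ for all $L$, and hence $\|Y\|=O(\tau)$.

Each step lowers the squared norm by at least its own squared length. So every complete block shrinks the norm by a fixed factor, and summing a geometric series finishes the proof. □

**Lemma 4.** *Fix $S$. There are $C,\zeta_0>0$, depending also on $\Phi$, such that for $\|Z_0\|\le\zeta_0$ each of the three selection rules makes $\Psi_t$ converge to a dictionary at which (1) vanishes. Moreover, the sequence $W_0=Z_0$, $W_{t+1}=W_t-L_tW_t$ satisfies*

$$\|Z_t-W_t\|\le C\|Z_0\|^2\qquad\text{for all }t.$$

*Proof.* Here constants may depend on $\Phi$. For a pattern $T$, let $\mathcal B_T$ be the space of $K\times K$ matrices $B$ with $\operatorname{supp}(Bx)\subseteq T(x)$ for all signals. If two signals $x,x'$ differ only in the sign of the $k$-th entry, then $e_k=(x-x')/(2x_k)$. So the columns of any $B\in\mathcal B_T$ are $2S$-sparse.

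We first find $B\in\mathcal B_T$ with $Z-\Psi B=O(R)$. There are finitely many signals, so each residual is $O(R)$. Choose one pair $x,x'$ for each $k$, and let $B'$ have columns $(u-u')/(2x_k)$, with $u,u'$ as in Lemma 1. From $Zx=\Psi u+r$ we get $Z-\Psi B'=O(R)$, and then $\Psi(B'x-u)=O(R)$ for every signal.

The vector $B'x-u$ is $3sS$-sparse, so it is itself $O(R)$. In particular, the entries of $B'x$ outside $T(x)$ are $O(R)$. These entries are linear functionals of $B'$ with common kernel $\mathcal B_T$, and there are finitely many patterns. Thus $B'$ is within $O(R)$ of some $B\in\mathcal B_T$, as required. Column sparsity also gives $B=O(\|\Psi B\|)=O(\|Z\|)$.

Now suppose that $\|Z_t\|\le\zeta$ for $t\le n$, with $\zeta$ small. Choose $B_t$ as above and set

$$E_t=Z_t-\Psi_tB_t,\qquad Y_t=Z_t+Z_tB_t=\Phi B_t+E_t.$$

By the definition of $\mathcal B_T$, at time $t$ we have $r=Q(\Psi_T)E_tx$ and $Q_TY_tx=Q_TE_tx$. Hence $r=Q_TY_tx+O(\zeta R_t)$. The nonzero eigenvalues of the finitely many operators $L_T$ are bounded away from zero. With Lemma 1 we therefore get

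$$Z_{t+1}-Z_t=-L_tY_t+O(\zeta R_t),\qquad R_t=O(\|L_tY_t\|).$$

For $t<n$ we also have

$$\Psi_t(B_{t+1}-B_t)=(Z_{t+1}-Z_t)(\mathbb I+B_{t+1})-E_{t+1}+E_t.$$

The columns of $B_{t+1}-B_t$ are $4S$-sparse, so $B_{t+1}-B_t=O(R_t+R_{t+1})$. It follows that

$$Y_{t+1}=Y_t-L_tY_t+F_t,\qquad F_t=O\big(\zeta(R_t+R_{t+1})\big).$$

Lemma 3 yields $\sum_{t\le n}R_t=O(\|Z_0\|+\zeta\sum_{t\le n}R_t)$. For small $\zeta$ this means $\sum_{t\le n}R_t=O(\|Z_0\|)$, uniformly in $n$. By Lemma 1, $\|Z_{n+1}\|=O(\|Z_0\|)\le\zeta$ if $\zeta_0$ is small.

By induction these bounds hold for all $n$. So $\Psi_t$ converges and $R_t\to0$, which shows that (1) vanishes at the limit. We may now take $\zeta=O(\|Z_0\|)$. Then both $\sum_t\|F_t\|$ and $\|Y_t-Z_t\|$ are $O(\|Z_0\|^2)$. Since each $\mathrm{Id}-L_t$ is nonexpansive, the bound on $Z_t-W_t$ follows. □

**Lemma 5.** *Let $\xi$ be standard Gaussian in $\mathbb R^d$ and $g_j=\langle\phi_j,\xi\rangle/\sqrt{2\log K}$. Fix $S$ and $\delta\in(0,1)$.*

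*(a) More than $S$ of the $g_j$ exceed $1-\delta$, except with probability smaller than any power of $1/K$.*

*(b) W.h.p., $\max_j|g_j|\le1+\delta$, and any two of the $|g_j|$ above $0.95$ differ by at least $K^{-1/4}$.*

*Proof.* (a) Take $S+1$ disjoint groups of $n=\lfloor K/(S+1)\rfloor$ indices. By Slepian's inequality [14], raising the covariances of a centred Gaussian vector while keeping its variances can only make its maximum stochastically smaller. So within a group we may replace $\langle\phi_j,\xi\rangle$ by $\sqrt\mu N_0+\sqrt{1-\mu}\,N_j$, with independent standard normal $N_j$. A group then has no $g_j>1-\delta$ with probability at most

$$e^{-1/(2\mu)}+\big(1-K^{-(1-\delta)^2-o(1)}\big)^n.$$

(b) The first claim is a union bound. On $0.95\le|g_i|,|g_j|\le2$, the joint density of $(g_i,g_j)$ is at most $K^{-1.8}$. The part of this region where the moduli are within $K^{-1/4}$ of each other has area $O(K^{-1/4})$. A union bound over pairs gives probability $O(K^{-0.05})$. □

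*Proof of Theorem 1, OMP and best approximation.* Set $m=S-s$ and $\omega=\sqrt{2\log K/d}$. Take $\varepsilon_0\le1/K$ so small that Lemma 4 applies with error at most $\varepsilon/K$.

Write $v=v_1=Q_{\{1\}}\xi/\|Q_{\{1\}}\xi\|$. W.h.p. we have $\langle\phi_j,v\rangle=\omega'(g_j+O(\mu))$ for all $j\ne1$, with a common factor $\omega'=(1+o(1))\omega$. Let $J$ index the $m$ largest values of $|\langle\phi_j,v\rangle|$. By Lemma 5, w.h.p. these values are $(1+o(1))\omega$ and exceed all others by at least $\omega K^{-1/4}/2$. Define

$$W_*=\varepsilon\,P_{J\cup\{1\}}v\,e_1^\top,\qquad\text{so that}\qquad\|W_*\|=(1+o(1))\,\varepsilon\omega\sqrt m.$$

*The first iteration.* We have $Z_0=\varepsilon ve_1^\top+O(\varepsilon/K)$. The gap just found dominates this error and the one in Lemma 2. Hence $T=I\cup J$ whenever $1\in I$ and $I\cap J=\emptyset$. For $1\in I$, (2) then gives

$$(P_T-P_{J\cup\{1\}})v=\sum_{i\in I}\langle\phi_i,v\rangle\phi_i+f.$$

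Here $f=O(\mu\omega)$ if $I\cap J=\emptyset$. Otherwise, which has conditional probability $O(1/K)$, we have $f=O(\omega)$. Using $W_1=K\,\mathbb E[P_TZ_0xx^\top]$, tightness and (3), we get

$$W_1-W_*=\varepsilon\,\tfrac{s-1}{K-1}\Phi\Phi^\top v\,e_1^\top+\varepsilon K\,\mathbb E[x_1fx^\top]+O(\varepsilon/K)=o(\varepsilon\omega).$$

*All later iterations.* Suppose that $\|W_t-W_*\|\le\|W_1-W_*\|$. Then $Z_t=W_*+o(\varepsilon\omega)$, uniformly in $t$. For a signal with $1\in I$, the vector $h$ of Lemma 2 satisfies

$$|h_j|=(1+o(1))|x_1|\varepsilon\omega\quad(j\in J),\qquad h_j=o(\varepsilon\omega)\quad(j\notin J).$$

If some $i\in J$ were not selected, the $m$-element set $T\setminus I$ would contain some $j\notin J$, contradicting Lemma 2. So $J\cup\{1\}\subseteq T$ whenever $x_1\neq0$, which means $L_tW_*=0$.

Therefore $W_{t+1}-W_*=(\mathrm{Id}-L_t)(W_t-W_*)$, and the induction continues. We conclude that $Z_t=W_*+o(\varepsilon\omega)$ for all $t\ge1$. Lemma 4 provides the limit, and (5) follows. □

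## IV. Comparison of OMP and Thresholding

The proofs answer the question from the introduction. OMP chooses its spare atoms from the largest entries of $\Phi^\top Zx$, so it follows the *mismatch*. A component of $z_k$ that is fitted whenever $\phi_k$ is used never appears in the residual and is never corrected.

Thresholding chooses its spare atoms essentially from the largest entries of $(\Phi^\top\Phi-\mathbb I)x$, so it follows the *interference* between the generating atoms. The interference varies from signal to signal, and every component of the mismatch is exposed regularly. Since best $S$-term approximation fails in the same way as OMP, the cause is the accuracy of OMP rather than its greediness.

Condition (4) is easy to check. Alternating signs show $\beta\le c_1$, so for equal coefficients it holds whenever $s>(1+\kappa)^2$. The Dirac–DCT dictionary satisfies our assumptions with $\kappa=2$. For the coefficients in the learning experiments of [4], namely $s=6$ and $c_\ell\propto0.9^\ell$, we have $\beta+2c_s<0.76$. So in high dimension both parts of Theorem 1 apply to that example with $S=7$, and to the same initialisations.

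The convergence radius for Thresholding has optimal order. Let $S>s$, and obtain $\Psi$ by rotating $\phi_1,\phi_2$ within their span by the angle $3\sqrt s\,\mu/c_s$. If a signal contains exactly one of the two atoms, the rotated version of the other has absolute inner product at least $(2-o(1))\sqrt s\,\mu$ with it. All remaining atoms outside the support have at most $\sqrt s\,\mu$. So Thresholding selects both rotated atoms and all residuals vanish. Thus $\Psi$ is a wrong fixed point with $\|Z\|=O(d^{-1/2})$.

For an orthonormal basis, the same construction gives wrong fixed points for arbitrarily small angles. Coherence, usually regarded only as an obstacle, is therefore what allows Thresholding to identify the dictionary here.

## V. Dictionary learning when all atoms are perturbed

We finally turn to the perturbation model in the experiments of [4], where every atom is perturbed. The errors of different atoms now compete for the spare atoms. Set

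$$\theta=\frac{1-c_1^2}{1+c_1^2},\qquad\chi=\frac{(1-\sqrt2c_1)_+^2}{1-c_1^2}.$$

We have $\theta>2\chi$ whenever $c_1\ge0.3$. In the example of Section IV, $\theta-2\chi>0.37$.

**Theorem 2.** *Fix $S>s$ and $0<\gamma<\theta-2\chi$. Let the atoms of $\Psi_0$ be independent random $\varepsilon$-perturbations, with $0<\varepsilon\le K^{-3}$. For OMP or best $S$-term approximation, w.h.p. there is an index $k$ such that*

$$\|Z_te_k\|=(1+o(1))\|Z_1e_k\|\ge\varepsilon/K\qquad\text{for all }1\le t\le K^\gamma.$$

Under (4), Thresholding started at the same dictionary reduces the error by a factor of order $\exp(-\lambda K^\gamma)$ during this time.

*Proof.* Fix a small $\delta>0$ and let $\omega=\sqrt{2\log K/d}$. Set $V_0=\omega^{-1}(v_1,\dots,v_K)$ and $V_{t+1}=V_t-L_tV_t$. The $k$-th column of $V_t$ stays orthogonal to $\phi_k$. Lemma 1 and induction give, for $t\le K$,

$$Z_t=\varepsilon\omega V_t+O\big((t+1)K\varepsilon^2\big)=\varepsilon\omega\big(V_t+O(K^{-1/2})\big). \tag{9}$$

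Generate each $v_k$ from an independent Gaussian vector $\xi_k$ as before. Put

$$g_{jk}=\frac{\langle\phi_j,\xi_k\rangle}{\sqrt{2\log K}},\qquad g_j(x)=\sum_kg_{jk}x_k.$$

W.h.p. all $|g_{jk}|\le2$, and $\langle\phi_j,V_0x\rangle=g_j(x)+o(1)$ uniformly over all signals and $j\notin I$. Also, w.h.p. Lemma 5(a) holds for all $O(K^s)$ Gaussian vectors $\sum_kx_k\xi_k$. On this event, Lemma 2 gives two implications for the first iteration:

$$j\in T\setminus I\quad\Longrightarrow\quad|g_j(x)|\ge1-2\delta, \tag{10}$$

$$g_j(x)\ge1+3\delta\ \text{ and }\ \max_{i\ne j}|g_i(x)|\le1+2\delta\quad\Longrightarrow\quad j\in T. \tag{11}$$

*Most columns of $V_1$ are small.* Let $u$ be $\Phi_T^\dagger V_0x$ padded with zeros. By (2), $u=O(1)$, and $u_j=g_j(x)+o(1)$ for $j\in T\setminus I$. We have

$$V_1e_k=Q_{\{k\}}\sum_{j\ne k}b_{jk}\phi_j,\qquad b_{jk}=K\,\mathbb E[x_ku_j].$$

By (10), $b_{jk}=O(\pi_{jk}+1/K)$, where $\pi_{jk}=\mathbb P(|g_j(x)|\ge1-2\delta\mid k\in I)$.

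Consider any row $g$ of independent centred Gaussians with variances at most $1/(2\log K)$, and let $\tau\le1$. For a fixed signal, $|g(x)|\ge\tau$ has probability at most $2K^{-\tau^2}$. If two signals share only the index $k$, then $\|x\pm x'\|^2\le2(1+c_1^2)$. Considering $g(x\pm x')$ shows that $|g(x)|,|g(x')|\ge\tau$ has probability at most $4K^{-(1+\theta)\tau^2}$. Two independent signals containing $k$ share a further index with probability $O(1/K)$. Taking $\tau=1-3\delta$, we find that

$$\mathbb P\big(|g(x)|\ge1-3\delta\,\big|\,k\in I\big)^2\ \text{ has mean }\ O(K^{-1-\theta+12\delta})\ \text{ over }g. \tag{12}$$

Set $a^2=K^{-\theta+13\delta}$. Since $\|\Phi\|_{2,2}=O(1)$, Markov's inequality gives w.h.p.

$$\|V_t\|^2\le\|V_1\|^2=O(Ka^2)\qquad\text{for }t\ge1. \tag{13}$$

*One column of $V_1$ is large and points to a single atom.* Call a pair $j\ne k$ a *candidate* if $g_{jk}\ge g_*:=\sqrt2-\delta$. This has probability $p=K^{-g_*^2+o(1)}$. Two given entries of a column both reach $g_*$ with probability at most $K^{-2g_*^2/(1+\mu)}$. By inclusion–exclusion, a column contains a candidate with probability $(1-o(1))Kp$. The columns are independent and $K^2p\to\infty$, so w.h.p. there are at least $K^2p/2$ candidates.

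Condition only on $(j,k)$ being a candidate. The rows $\tilde g_i=g_i-\langle\phi_i,\phi_j\rangle g_j$, $i\ne j$, are independent of the row $g_j$. We claim that the following hold with conditional probability $1-o(1)$:

1. $\sum_{i\ne j}\mathbb P(|\tilde g_i(x)|\ge1-3\delta\mid k\in I)^2\le a^2$.
2. $\mathbb P(|g_j(x)-g_{jk}x_k|\ge1-2\delta\mid k\in I)\le K^{-1+5\delta}$.
3. A fraction of at least $K^{-\chi-O(\delta)}$ of the signals containing $k$ satisfies $x_k=c_1$, $j\notin I$, $g_j(x)\ge1+3\delta$ and $\max_{i\ne j}|\tilde g_i(x)|\le1+\delta$.

Properties 1 and 2 follow by Markov's inequality from (12) and from the Gaussian tail bound, respectively. For property 3, set

$$\rho=\frac{(1+3\delta-c_1g_*)_+}{1-c_1^2},\qquad\text{so that}\qquad\rho^2(1-c_1^2)=\chi+O(\delta)<\tfrac12.$$

For each $\ell\ge2$, the number of $i\notin\{j,k\}$ with $g_{ji}\ge\rho c_\ell$ is binomial. Its mean $K^{1-\rho^2c_\ell^2-o(1)}$ diverges, so it is concentrated.

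Consider the signals with $i_1=k$, all signs positive, and each $i_\ell$, $\ell\geq 2$, in the corresponding set. They form a fraction $K^{-\rho^2(1-c_1^2)-o(1)}$ of those containing $k$, and they satisfy $g_j(x)\ge c_1g_*+\rho(1-c_1^2)\ge1+3\delta$. This family depends only on the row $g_j$. Each member violates the bound on the $\tilde g_i$ with probability at most $2K^{1-(1+\delta)^2}=o(1)$. By Markov's inequality, w.h.p. at least half of them satisfy it, which proves property 3.

The expected number of candidates that violate one of the three properties is thus $o(K^2p)$. So w.h.p. some candidate $(j,k)$ has all three, and we fix it.

We now bound $b_{jk}$ from below, using $g_i(x)=\tilde g_i(x)+O(\mu)$. By (11), the signals in property 3 have $j\in T$ and $x_ku_j\ge c_1$. By (10) and $g_{jk}>0$, every signal with $j\notin I$ and $x_ku_j<0$ is counted in property 2. Signals with $j\in I$ contribute $O(1/K)$. Since property 1 controls the other $b_{ik}$, we obtain

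$$w:=b_{jk}\ge K^{-\chi-O(\delta)},\qquad V_1e_k=w\bar\phi+O(a),\qquad\text{where }\bar\phi=Q_{\{k\}}\phi_j.$$

For $\delta$ small enough, $K^\gamma a^2=o(w^2)$. In particular, $K^{-1/2}=o(w)$.

*This column is not corrected.* Let $\Delta_t=V_te_k-w\bar\phi$ and $f=V_tx-x_kV_te_k$. By (13),

$$\mathbb E[\|f\|^2\mid k\in I]=O(a^2).$$

Suppose that $\|\Delta_t\|\le w/10$. If $k\in I$ and $\|f\|\le c_sw/10$, then $V_tx/(x_kw)$ is within $1/5+\mu$ of $\phi_j$. In that case (9) and Lemma 2 force $j\in T$. So, given $k\in I$, we have $Q_T\bar\phi=0$ except with probability $O(a^2/w^2)$.

Using $K\,\mathbb Ex_k^2=1$, the recursion for the $k$-th column reads

$$\Delta_{t+1}=K\,\mathbb E\big[x_k(x_kP_T\Delta_t-Q_Tf)\big]-wK\,\mathbb E\big[x_k^2Q_T\bar\phi\big].$$

By Cauchy–Schwarz on the event $k\in I$ and orthogonality, the first term has squared norm at most $\|\Delta_t\|^2+O(a^2)$. The second term is $O(a^2/w)$. Hence $\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+O(a^2)$.

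By induction, $\|\Delta_t\|^2=O(ta^2)=o(w^2)$ for all $1\le t\le K^\gamma$. With (9) we conclude that $\|Z_te_k\|=(1+o(1))\,\varepsilon\omega w\ge\varepsilon/K$. □

## VI. Discussion

A better sparse approximation algorithm can be a worse tool for dictionary learning. When the sparsity level is overestimated, OMP solves (1) to global optimality and returns a wrong dictionary. Thresholding picks out the generating dictionary from a continuum of global minimisers. OMP can be repaired locally by discarding coefficients below $c_s/2$, but this requires knowledge of the signals that Thresholding does not need.

Our results concern noiseless signals, fixed $s$, large $d$ and the complete training set. The rate $\lambda$ is not optimised, and $\varepsilon_0$ is not explicit. We have not treated the sequential K-SVD update or ITKrM. When all atoms are perturbed, we have proved a stall of polynomial length only. Whether it lasts forever, and whether it occurs for all coefficient sequences, remain open.
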